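# What On-Policy Regularization Controls in Discrete Flow Matching Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching Policy Optimization (DoMinO) analyzes its regularizers on rollouts of the reference model, but computes them on rollouts of the model being trained. We determine what this on-policy regularizer controls. A regularizer value $m$ keeps the terminal total variation distance away from one if and only if $m<1$. The optimal bound is explicit: it is asymptotic to $\sqrt{m/2}$ for small $m$ and equals $\exp(\mathrm{li}(1-m))$ for $0.492\le m<1$, where $\mathrm{li}$ is the logarithmic integral. It holds for every length, vocabulary and step size, and it is sharp for binary masked models.

For rewards in $[0,R]$ and regularization weight $\lambda$, exact maximizers retain overlap with the reference when $\lambda>R$ and can lose all of it when $\lambda<R$. Freezing the rollouts in the gradient repairs this when tokens are drawn one at a time: the worst-case overlap at a stationary point is $(1+o(1))e^{1-R/\lambda}$. With two tokens per step the repair fails, even at stable stationary points.

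## 1 Introduction

We give exact Total Variation (TV) guarantees for the regularizer that DoMinO [Su et al., 2026] computes during Reinforcement Learning (RL) fine-tuning. We then use them to decide when fine-tuning can abandon the pretrained distribution.

DoMinO fine-tunes a Discrete Flow Matching (DFM) model [Campbell et al., 2024; Gat et al., 2024] by policy gradients. To keep samples natural, it penalizes a cross-entropy or a generalized Kullback–Leibler (KL) divergence from the reference model to the current model. Su et al. define both penalties at states drawn from the *reference* model, and prove that they bound the terminal TV distance. To save sampling, they propose evaluating the penalties at the stored states of the RL update. Those states are drawn from the *current* model. This raises our question:

> *How much control of the terminal distribution survives the change of rollouts?*

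Three difficulties arise. First, the divergence and the rollouts now point in opposite directions, so the KL chain rule does not apply. Second, the model chooses the states at which it is penalized, and it can leave the costly ones early. Third, differentiating at stored states ignores this choice, so the update is not the gradient of the penalized objective.

For the first two difficulties, we write the regularizer as a cost paid by the likelihood-ratio martingale and solve the resulting extremal problem in closed form. For the third, we show that stationarity ties the likelihood ratio to the increments of the value function.

**Contributions.** We make three contributions.

- **Exact bounds.** We find the least regularizer value needed to move the probability of an event between any two levels (Theorem 5.1), and from it the optimal TV bound (Theorem 5.2). The best earlier bound we know is $\sqrt{2m}$, which is vacuous from $m=1/2$. We show that control ends at exactly one nat.
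- **Maximizers.** The penalized objective has a sharp transition at $\lambda=R$ (Theorem 5.3). Below it, every maximizer can be nearly singular to the reference, even when the reference is an exact posterior.
- **Stationary points.** With frozen rollouts, sequential samplers never collapse, and we find their worst-case overlap including the leading constant (Theorem 5.4). Parallel samplers are safe for $R<2\lambda$ and can collapse for $R\ge 20\lambda/3$ (Theorem 5.5).

## 2 Related Works

**Regularized Fine-Tuning.** The TV bounds of Su et al. [2026] concern reference rollouts, and our results do not contradict them. Forward KL on the student's rollouts also appears in distillation [Agarwal et al., 2024; Zhao et al., 2026]. Tang and Munos [2025] show that the usual KL loss of GRPO has the gradient of this penalty with frozen rollouts, and that it is not the gradient of a standard sequence-level divergence. Yao et al. [2026] derive the terms that freezing omits. The one-step optimum of a forward-KL penalty appears in Grill et al. [2020]. We study the resulting distance between the terminal distributions.

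**Distances Between Path Measures.** The closest earlier inequality is due to Kabanov et al. [1986]. For two processes with the same initial law, they prove $\mathrm{TV}\le2\sqrt{\mathbb E h}$, where $h$ is the Hellinger process and the expectation is under either law. Each increment of $h$ is at most half the local KL divergence, which gives the bound $\sqrt{2m}$. Related Hellinger chain rules are due to Jayram [2009] and Foster et al. [2024]. It is classical that a density process can reach zero by a jump while $h$ stays finite. Our collapse examples use this mechanism.

**Extremal Martingales.** We verify our bound with a special function, in the manner of Burkholder [1984]. Hobson and Klimmek [2012] bound variance swaps over martingales with a given terminal law, and their extremal martingales move continuously except for one jump. Our regularizer is a payoff of this kind, and we borrow the one-jump shape from them. Here the terminal law must also be optimized.

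## 3 Preliminaries

**Samplers.** We generate $d$ tokens in $N$ steps at times $t_k=k\Delta t$, with $\Delta t=1/N$. The initial state $X_0$ has a fixed law. At step $k$, a *sampler* draws a set of positions $I_k$, whose law depends on $(k,X_k)$ but not on the model. It then overwrites each $i\in I_k$ independently with a token from the posterior $\pi^\theta_{k,i}(\cdot\mid X_k)$.

For the mixture path with scheduler $\kappa_t$, put $h_k=\Delta t\,\dot\kappa_{t_k}/(1-\kappa_{t_k})$, and assume $h_k\le1$. The *factorized Euler sampler* selects each eligible position independently with probability $h_k$. For the mask source, the eligible positions are the masked ones. We call a sampler *sequential* if $|I_k|\le1$ always. The one-jump Euler kernel written in Su et al. [2026], applied to factorized rates, is sequential.

**Notation.** Let $P$ and $Q$ be the laws of the trajectory $(X_0,I_0,X_1,\dots,X_N)$ under $\theta_{\rm ref}$ and $\theta$. Let $p^{\rm ref}$ and $p^\theta$ be the laws of $X_N$, and abbreviate $\mathrm{TV}=\mathrm{TV}(p^\theta,p^{\rm ref})$. We call $1-\mathrm{TV}$ the *overlap*. The reward $r(X_N)$ lies in $[0,R]$, and $J(\theta)=\mathbb E_Q r$. Logarithms are natural. We write

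$$
\varphi(\rho)=\rho\log\rho-\rho+1,\qquad 
\mathrm{Ein}(s)=\int_0^s\frac{1-e^{-u}}{u}\,du,\qquad 
\Lambda(\alpha,\beta)=\int_\alpha^\beta\frac{e^{-u}}u\,du .
$$

We use two standard identities, in which $\gamma$ is Euler's constant:

$$
\mathrm{Ein}(s)=\log s+\gamma+\Lambda(s,\infty),\qquad \mathrm{li}(e^{-s})=-\Lambda(s,\infty).
$$

## 4 On-Policy Regularization

Section 4.1 defines the regularizer. Section 4.2 states the inequality behind our TV bounds, and Section 4.3 gives the models that show they are sharp.

### 4.1 Problem Statement

The *on-policy regularizer* is

$$
\mathcal L_{\rm on}(\theta)=\mathbb E_Q\sum_{k=0}^{N-1}\sum_{i\in I_k}\mathrm{KL}\big(\pi^{\rm ref}_{k,i}(\cdot\mid X_k)\,\big\|\,\pi^\theta_{k,i}(\cdot\mid X_k)\big).\tag{4.1}
$$

For the mask source, the off-diagonal rates are $\frac{\dot\kappa}{1-\kappa}\pi$. Therefore, under either Euler sampler,

$$
\mathcal L_{\rm on}(\theta)=\Delta t\sum_k\mathbb E_Q\,D_{\rm gKL}\big(u^{\rm ref}_{t_k}(\cdot,X_k),u^\theta_{t_k}(\cdot,X_k)\big),
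$$

where $D_{\rm gKL}(u,v)=\sum_jv_j\varphi(u_j/v_j)$ runs over off-diagonal entries. This is DoMinO's generalized KL regularizer on the RL rollouts. For any source, (4.1) is the excess cross-entropy regularizer with time weights $h_k$.

With $\mathbb E_P$ in place of $\mathbb E_Q$, the chain rule turns (4.1) into $\mathrm{KL}(P\|Q)$. That version controls the overlap at every budget, by the inequality of Bretagnolle and Huber [1979]:

$$
1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{4.2}
$$

We ask what replaces (4.2) for $\mathcal L_{\rm on}$.

### 4.2 Reframe Drift as a Martingale Problem

The likelihood ratio of $P$ to $Q$ is a martingale under $Q$. A step that multiplies it by $\rho$ costs $\varphi(\rho)$, and $\mathcal L_{\rm on}$ is the expected total cost. A jump to zero costs only $\varphi(0)=1$, which suggests a threshold at one nat. The next result accounts for every other strategy.

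**Proposition 4.1.** Let $P,Q$ be finite Markov chains $(Z_k)_{k\le N}$ with the same initial law and kernels $P_k,Q_k$. Put
$$\mathcal L=\mathbb E_Q\sum_k\mathrm{KL}\big(P_k(\cdot\mid Z_k)\,\|\,Q_k(\cdot\mid Z_k)\big).$$
For every event $B$ and all $0<\alpha\le\beta<\infty$,

$$
\alpha e^{\Lambda(\alpha,\beta)}P(B)-(1-e^{-\beta})\,Q(B)\le\mathcal L+\alpha-1+e^{-\alpha}.\tag{4.3}
$$

*Proof.* See Appendix A.1.

Taking $Z_k=(I_{k-1},X_k)$ gives $\mathcal L=\mathcal L_{\rm on}$.

**Continuous Time.** For terminal events, (4.3) also holds for general rate models, with $\mathcal L=\int_0^T\mathbb E_QD_{\rm gKL}\,dt$. Assume that the rates are continuous on $[0,T]$, and that each off-diagonal $u^\theta(y,x)$ is either positive throughout or vanishes identically along with $u^{\rm ref}(y,x)$. The KL divergence between the Euler kernels is then $\Delta t\,D_{\rm gKL}+O(\Delta t^2)$, uniformly, and the Euler marginals converge. So (4.3) passes to the limit. The bounds of Theorems 5.1 and 5.2 use only (4.3), and they carry over.

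### 4.3 Marker Models

Take the vocabulary $\{0,1\}$, the mask source, $\kappa_t=t$, and the factorized Euler sampler with $N=d$. Fix bounded, piecewise continuous functions $0\le a\le b$ on $[0,1]$. While the state contains no $1$, set
$$\pi^{\rm ref}_{k,i}(1)=a(t_k)/d,\qquad \pi^\theta_{k,i}(1)=b(t_k)/d.$$
Once it contains a $1$, let the two models agree.

**Proposition 4.2.** As $d\to\infty$,

$$
p^{\rm ref}(0^d)\to e^{-\int_0^1a},\qquad p^\theta(0^d)\to e^{-\int_0^1b},\qquad \mathcal L_{\rm on}\to\int_0^1e^{-\int_0^tb}\,D_{\rm gKL}(a(t),b(t))\,dt .
$$

*Proof.* See Appendix A.2.

## 5 Theoretical Analysis

We first bound the drift by the value of the regularizer. We then study the two ways to train with it: maximizing the penalized objective, and differentiating at frozen rollouts.

### 5.1 Exact TV Bounds

For $0<q<p<1$, the function $\alpha\mapsto\Lambda(\alpha,\alpha/q)$ decreases strictly from $\log(1/q)$ to $0$. Let $\alpha$ be the solution of $\Lambda(\alpha,\alpha/q)=\log(1/p)$, and define

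$$
D(p,q)=1-e^{-\alpha}-q\,(1-e^{-\alpha/q}).
$$

**Theorem 5.1 (Exact Cost of Moving an Event).** Let $0<q<p<1$. If a set of sequences has probability $p$ under $p^{\rm ref}$ and $q$ under $p^\theta$, then $\mathcal L_{\rm on}\ge D(p,q)$. Conversely, there are marker models along which
$$\big(p^{\rm ref}(0^d),\,p^\theta(0^d),\,\mathcal L_{\rm on}\big)\to\big(p,\,q,\,D(p,q)\big).$$

*Proof.* See Appendix A.3.

Thus $D$ plays the role that binary KL divergence plays for reference rollouts. Unlike that divergence, it is always smaller than one.

Let $\Phi(m)$ be the supremum of $\mathrm{TV}$ over all lengths, vocabularies, samplers and models with $\mathcal L_{\rm on}\le m$. Define $\alpha_*\approx0.6764$ by $\mathrm{Ein}(\alpha_*)=\gamma$, and put $m_*=1-e^{-\alpha_*}\approx0.4915$.

**Theorem 5.2 (Optimal TV Bound).**

1. For $m\ge1$, $\Phi(m)=1$.
2. For $m_*\le m<1$, $\Phi(m)=\exp(\mathrm{li}(1-m))<1$.
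3. For $0<m<m_*$, the graph of $\Phi$ is parameterized by $\beta\in(0,\infty)$. Define $\alpha$ by $\mathrm{Ein}(\alpha)=\mathrm{Ein}(\beta)-\log\frac{\beta}{1-e^{-\beta}}$. Then
$$
m=1-e^{-\alpha}-\frac\alpha\beta(1-e^{-\beta}),\qquad \Phi(m)=\frac{\alpha}{1-e^{-\beta}}-\frac\alpha\beta .
$$

In particular, $\Phi(m)\sim\sqrt{m/2}$ as $m\to0$. In each case, marker models approach the supremum.

*Proof.* See Appendix A.3.

For example, $\Phi(0.5)\approx0.685$, $\Phi(0.75)\approx0.888$ and $\Phi(0.9)\approx0.968$. To first order, small budgets lose nothing against Pinsker's inequality. The threshold of one nat applies to the whole sequence. For the length $200$ used in DoMinO's experiments, it corresponds to $0.005$ nats per generated token.

**Cross-Entropy Regularization.** Let $\mathcal C$ be the on-policy excess cross-entropy with uniform time weights $\Delta t$. Then $\mathcal L_{\rm on}\le M_0\,\mathcal C$ with $M_0=\max_kh_k/\Delta t$, so $\mathrm{TV}\le\Phi(M_0\mathcal C)$.

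For $\kappa_t=t$ we have $M_0=N$, and no bound free of $d$ and $N$ exists. Take $a=0$ and $b=\tau^{-2}\mathbf 1_{[1-\tau,1]}$ in Proposition 4.2. Since $\Delta t/h_k=1-t_k$, we have $\mathcal C\le\tau\mathcal L_{\rm on}$. Both $\mathcal L_{\rm on}$ and $p^{\rm ref}(0^d)-p^\theta(0^d)$ tend to $1-e^{-1/\tau}$. Letting $\tau\to0$ gives $\mathcal C\to0$ while $\mathrm{TV}\to1$.

### 5.2 Maximizers of the Penalized Objective

Let $F(\theta)=J(\theta)-\lambda\mathcal L_{\rm on}(\theta)$ and $c=R/\lambda$. A maximizer over all posteriors exists, since $F$ is upper semicontinuous on a compact set.

**Theorem 5.3 (Transition at $\lambda=R$).**

1. If $c<1$, every $\theta$ with $F(\theta)\ge F(\theta_{\rm ref})$ satisfies $\mathrm{TV}\le\Phi(c)<1$.
2. If $c>1$, then for every $\delta>0$ there are a binary masked model and a reward such that every maximizer of $F$ has $\mathrm{TV}\ge1-\delta$. The reference is the exact posterior of a data distribution with full support.

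*Proof.* See Appendix A.4.

The example is a data distribution with a rare mode:
$$(1-\varepsilon)\delta_{0^d}+\varepsilon\,\mathrm{Ber}(b)^{\otimes d}.$$
For $d=N=200$ and $b=0.05$, moving all mass to the rare mode costs $\mathcal L_{\rm on}<1.08$, however small $\varepsilon$ is. After the first $1$ appears, the reference itself continues in the rare mode, and the penalty stops.

With reference rollouts there is no such transition. Any $\theta$ that does as well as $\theta_{\rm ref}$ on that objective has $\mathrm{KL}(P\|Q)\le c$, so (4.2) applies.

### 5.3 Stationary Points with Frozen Rollouts

Let $\mathcal L(\theta;\theta')$ be (4.1) with rollouts drawn from $\theta'$. Differentiating at stored states gives the expected update

$$
G(\theta)=\nabla J(\theta)-\lambda\nabla_\theta\mathcal L(\theta;\theta')\big|_{\theta'=\theta}.
$$

This covers REINFORCE and the first inner step of PPO, with unbiased advantages. In this subsection all posteriors are positive, and each reachable triple $(k,x,i)$ has its own softmax logits. We call $\theta$ *stationary* if $G(\theta)=0$.

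Let $\Omega(c)$ be the infimum of the overlap over all sequential samplers, references, rewards and stationary points with $R/\lambda=c$.

**Theorem 5.4 (Sequential Samplers Do Not Collapse).** For a sequential sampler, every stationary point satisfies

$$
\lambda\,\mathrm{KL}(P\|Q)\le J(\theta)-J(\theta_{\rm ref}).
$$

Consequently $\Omega(c)\ge\frac12e^{-c}$ for all $c$. Moreover, $\Omega(c)=(1+o(1))\,e^{1-c}$ as $c\to\infty$.

*Proof.* See Appendix A.5.

The frozen update therefore keeps the reference-rollout regularizer below the reward gain divided by $\lambda$, although it never samples the reference. Adding the omitted gradient terms would target $F$, whose maximizers have no such guarantee.

**Theorem 5.5 (Parallel Samplers).**

1. For every sampler, a stationary point satisfies $\lambda^2\mathcal L_{\rm on}\le\mathrm{Var}_Q(r)$. Hence $\mathrm{TV}\le\Phi(c^2/4)$, which is less than one when $c<2$.
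2. Let $c\ge20/3$ and $\delta>0$. There is a binary masked instance, with two tokens drawn per step, that has a stationary point with $\mathrm{TV}\ge1-\delta$. This point is asymptotically stable for $\dot\theta=G(\theta)$ in log-odds coordinates.

*Proof.* See Appendix A.6.

## 6 Discussion and Conclusion

The regularizer that DoMinO computes controls terminal drift up to one nat, with the exact curve $\Phi$. Beyond that budget, any guarantee must use more than the regularizer's value. The table collects the worst cases for $c=R/\lambda$.

| Rollouts | Solution concept | Worst-case overlap |
|---|---|---|
| Reference | Maximizer | At least $\frac12e^{-c}$ |
| On-policy | Maximizer | Positive for $c<1$, zero for $c>1$ |
| On-policy, frozen, sequential | Stationary point | $(1+o(1))e^{1-c}$ as $c\to\infty$ |
| On-policy, frozen, parallel | Stationary point | Positive for $c<2$, zero for $c\ge20/3$ |

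Proposition 4.1 applies to any two finite chains. The bound of Theorem 5.2 therefore also holds for autoregressive models and for on-policy distillation.

Some limits remain. We do not locate the parallel threshold within $[2,20/3]$, and we do not claim that training started at the reference reaches the point in Theorem 5.5. The results on stationary points assume tabular logits. The collapse examples use tokens that are unlikely under the reference, and we have not tested whether trained networks exploit such tokens.

## Impact Statement

This work is theoretical. It identifies when a reported regularizer value certifies that a fine-tuned generator remains close to its pretrained distribution.

## Appendix A: Proofs of Main Text

### A.1 Proof of Proposition 4.1

We first construct the special function. The map $\ell(s)=e^{\mathrm{Ein}(s)}$ is an increasing bijection from $[0,\infty)$ onto $[1,\infty)$. Let $\sigma$ be its inverse, extended by $\sigma=0$ on $[0,1]$. Define

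$$
W(x)=\sigma(x)-1+e^{-\sigma(x)}.
$$

For $x>1$ we have $x\sigma'(x)=\sigma/(1-e^{-\sigma})$. Therefore

$$
xW'(x)=\sigma(x),\qquad x^2W''(x)=\frac{\sigma(x)}{e^{\sigma(x)}-1}\in(0,1).\tag{A.1}
$$

Thus $W$ is nonnegative, nondecreasing, convex and $C^1$ on $[0,\infty)$, and it vanishes on $[0,1]$.

**Lemma A.1.** For all $x,\rho\ge0$,
$$W(x\rho)-W(x)-xW'(x)(\rho-1)\le\varphi(\rho).$$

*Proof.* Suppose first that $x\ge1$, and put $s=\sigma(x)$. By (A.1), the right side minus the left side is

$$
\Gamma(\rho)=e^{-s}\varphi(\rho e^s)-W(x\rho).
$$

For $\rho\le1/x$ the last term vanishes, so $\Gamma(\rho)\ge0$. For $\rho>1/x$,

$$
\rho^2\Gamma''(\rho)=\rho-\frac{\sigma(x\rho)}{e^{\sigma(x\rho)}-1}.
$$

This expression increases with $\rho$, because $s/(e^s-1)$ decreases with $s$. It is positive for $\rho>1$. Hence there is $\rho_0\in[1/x,1]$ such that $\Gamma$ is concave on $[1/x,\rho_0]$ and convex on $[\rho_0,\infty)$.

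Since $\Gamma(1)=\Gamma'(1)=0$, we have $\Gamma\ge0$ on the convex part. On the concave part, $\Gamma$ is nonnegative at both endpoints and hence throughout.

If $x<1$, the left side of the lemma equals $W(x\rho)\le W(\rho)$. This is at most $\varphi(\rho)$ by the case $x=1$. ∎

*Proof of Proposition 4.1.* We may assume $\mathcal L<\infty$. Then $P_k(\cdot\mid z)\ll Q_k(\cdot\mid z)$ at every state that $Q$ reaches at step $k$. By induction on $k$, $P\ll Q$. Put

$$
\rho_k=\frac{P_k(Z_{k+1}\mid Z_k)}{Q_k(Z_{k+1}\mid Z_k)},\qquad L_k=\prod_{j<k}\rho_j .
$$

Under $Q$ and given the past, $\rho_k$ has mean one, and the mean of $\varphi(\rho_k)$ is the KL divergence between the kernels. Apply Lemma A.1 with $x=\ell(\alpha)L_k$ and $\rho=\rho_k$. Taking expectations and summing over $k$ gives

$$
\mathbb E_QW(\ell(\alpha)L_N)\le W(\ell(\alpha))+\mathcal L=\alpha-1+e^{-\alpha}+\mathcal L .
$$

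By (A.1), the tangent to $W$ at $\ell(\beta)$ is $x\mapsto\beta x/\ell(\beta)-(1-e^{-\beta})$. We bound $W$ below by this tangent on $B$, and by zero outside $B$. Since $\mathbb E_Q[L_N\mathbf 1_B]=P(B)$,

$$
\mathbb E_QW(\ell(\alpha)L_N)\ge\frac{\beta\ell(\alpha)}{\ell(\beta)}P(B)-(1-e^{-\beta})Q(B).
$$

Finally, $\mathrm{Ein}(\beta)-\mathrm{Ein}(\alpha)=\log(\beta/\alpha)-\Lambda(\alpha,\beta)$, so $\beta\ell(\alpha)/\ell(\beta)=\alpha e^{\Lambda(\alpha,\beta)}$. ∎

### A.2 Proof of Proposition 4.2

Here $h_k=1/(N-k)$, so the positions are revealed at independent, uniformly random steps. Until the first $1$ appears, the process coincides with one whose positions evolve independently.

Put $S_k=\frac1N\sum_{j<k}b(t_j)$. Then $p^\theta(0^d)=(1-S_N/d)^d$, and the same formula with $a$ gives $p^{\rm ref}(0^d)$.

Under $Q$, the probability that a given position is revealed at step $k$, with no $1$ at an earlier step, is $\frac1N(1-S_k/d)^{d-1}$. Writing $\mathrm{kl}$ for the binary KL divergence, we obtain

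$$
\mathcal L_{\rm on}=\frac1N\sum_{k<N}\Big(1-\frac{S_k}d\Big)^{d-1}d\;\mathrm{kl}\Big(\frac{a(t_k)}d\,\Big\|\,\frac{b(t_k)}d\Big).\tag{A.2}
$$

For bounded $0\le a\le b$, we have $d\,\mathrm{kl}(a/d\,\|\,b/d)=D_{\rm gKL}(a,b)+O(1/d)$ uniformly. The three limits follow by convergence of Riemann sums. ∎

### A.3 Proofs of Theorems 5.1 and 5.2

We begin with the extremal models.

**Lemma A.2.** For $0<\alpha<\beta<\infty$, there are marker models with

$$
p^{\rm ref}(0^d)\to e^{-\Lambda(\alpha,\beta)},\qquad p^\theta(0^d)\to\frac\alpha\beta,\qquad \mathcal L_{\rm on}\to m(\alpha,\beta):=1-e^{-\alpha}-\frac\alpha\beta(1-e^{-\beta}).
$$

The function $m(\alpha,\beta)$ is strictly increasing in $\beta$.

*Proof.* Put $u(t)=\alpha+(\beta-\alpha)t$. Apply Proposition 4.2 with $b=(\beta-\alpha)/u$ and $a=e^{-u}b$. Then $\int_0^tb=\log(u(t)/\alpha)$ and $\int_0^1a=\Lambda(\alpha,\beta)$. The limit of $\mathcal L_{\rm on}$ is

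$$
\alpha\int_\alpha^\beta\frac{\varphi(e^{-u})}{u^2}\,du=\alpha\Big[-\frac{1-e^{-u}}u\Big]_\alpha^\beta=m(\alpha,\beta).
$$

The integrand is positive, which gives the monotonicity. ∎

*Proof of Theorem 5.1.* Take $\alpha$ from the definition of $D(p,q)$, and let $\beta=\alpha/q$. Then $e^{\Lambda(\alpha,\beta)}p=1$, and (4.3) reads $\mathcal L_{\rm on}\ge D(p,q)$. Lemma A.2 with the same $\alpha,\beta$ gives the converse. ∎

*Proof of Theorem 5.2.* Choose a terminal event $B$ with $P(B)-Q(B)=\mathrm{TV}$, and suppose $\mathcal L_{\rm on}\le m$.

**Part 2.** Let $\alpha=-\log(1-m)\ge\alpha_*$, and put
$$\zeta=\alpha e^{\Lambda(\alpha,\infty)}=e^{\mathrm{Ein}(\alpha)-\gamma}\ge1.$$
Letting $\beta\to\infty$ in (4.3) gives

$$
\zeta\,\mathrm{TV}\le\zeta P(B)-Q(B)\le m+\alpha-1+e^{-\alpha}=\alpha .
$$

Hence $\mathrm{TV}\le e^{-\Lambda(\alpha,\infty)}=\exp(\mathrm{li}(1-m))$.

For each finite $\beta>\alpha$, we have $m(\alpha,\beta)<m$. So the models of Lemma A.2 meet the budget for large $d$. Their TV distance is at least $e^{-\Lambda(\alpha,\beta)}-\alpha/\beta-o(1)$. Letting $\beta\to\infty$ proves equality.

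**Part 1.** The function $\Phi$ is nondecreasing, and the formula of Part 2 tends to one as $m\uparrow1$.

**Part 3.** Put $g(\beta)=\mathrm{Ein}(\beta)-\log\frac\beta{1-e^{-\beta}}$. Then $g(0+)=0$, $g(\infty)=\gamma$, and

$$
g'(\beta)=e^{-\beta}\Big(\frac1{1-e^{-\beta}}-\frac1\beta\Big)>0 .
$$

Also $g(\beta)<\mathrm{Ein}(\beta)$. Thus $\alpha=\mathrm{Ein}^{-1}(g(\beta))$ lies in $(0,\beta)$ and increases from $0$ to $\alpha_*$. By continuity, $m(\alpha,\beta)$ takes every value in $(0,m_*)$.

The equation defining $\alpha$ is equivalent to $\alpha e^{\Lambda(\alpha,\beta)}=1-e^{-\beta}$. For $m=m(\alpha,\beta)$, inequality (4.3) becomes

$$
(1-e^{-\beta})\,\mathrm{TV}\le\alpha-\frac\alpha\beta(1-e^{-\beta}).
$$

This is the stated bound, and its value is $e^{-\Lambda(\alpha,\beta)}-\alpha/\beta$. Lemma A.2 with parameters $(\alpha,\beta')$ and $\beta'\uparrow\beta$ proves equality.

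As $\beta\to0$, we have $\alpha\sim\beta/2$, $m\sim\beta^2/8$ and $\Phi(m)\sim\beta/4$. This gives $\Phi(m)\sim\sqrt{m/2}$. ∎

### A.4 Proof of Theorem 5.3

**Part 1.** The hypothesis gives $\lambda\mathcal L_{\rm on}\le J(\theta)-J(\theta_{\rm ref})\le R$. Apply Theorem 5.2.

**Part 2.** Use the sampler of Section 4.3. Let the reference be the exact posterior of $(1-\varepsilon)\delta_{0^d}+\varepsilon\,\mathrm{Ber}(b)^{\otimes d}$, with $b=d^{-1/2}$ and $\varepsilon=d^{-2}$. Let $B$ be the event that $X_N$ contains a $1$, and put $r=R\mathbf 1_B$.

By Bayes' rule, $\pi^{\rm ref}(1)=b$ at states containing a $1$, and $\pi^{\rm ref}(1)\le\varepsilon b$ at all other states. A union bound gives $P(B)\le d\varepsilon b\le1/d$.

Let $\hat\theta$ have $\pi(1)=b$ everywhere. It pays nothing after the first $1$, and at most $-\log(1-b)$ per token until then. The count used for (A.2) gives

$$
\mathcal L_{\rm on}(\hat\theta)\le-\log(1-b)\sum_{k<d}\Big(1-\frac{bk}d\Big)^{d-1}\le-\log(1-b)\Big(1+\frac1b\Big).
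$$

The second step compares the sum with an integral. This bound holds for all $b$ and $\varepsilon$, and it gives the numerical example in Section 5.2. For our choice of $b$ it is $1+o(1)$. Also $J(\hat\theta)=R(1-(1-b)^d)$, so $F(\hat\theta)\ge R-\lambda-o(1)$.

Now let $\theta$ be arbitrary. Applying (4.3) to $B^c$ with $\beta=\alpha$ gives

$$
(1-e^{-\alpha})\,Q(B)\le\mathcal L_{\rm on}(\theta)+\alpha P(B).
$$

With $\alpha=\log d$, this yields $Q(B)\le\mathcal L_{\rm on}(\theta)+(1+\log d)/d$. Therefore, uniformly in $\theta$,
$$F(\theta)\le(R-\lambda)Q(B)+o(1).$$
Since $R>\lambda$, every maximizer has $Q(B)\ge1-o(1)$, while $P(B)\le1/d$. ∎

### A.5 Proof of Theorem 5.4

We first compute the update. For a reachable triple $(k,x,i)$, define the advantage

$$
A_{k,i}(a\mid x)=\mathbb E_Q[r\mid X_k=x,\ i\in I_k,\ X^i_{k+1}=a]-\mathbb E_Q[r\mid X_k=x,\ i\in I_k].
$$

Dropping indices, the component of $G$ for the logit of token $a$ is

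$$
Q(X_k=x,\ i\in I_k)\,\Big[\pi^\theta(a)A(a)-\lambda\big(\pi^\theta(a)-\pi^{\rm ref}(a)\big)\Big].
$$

Hence, for any sampler, $\theta$ is stationary if and only if every reachable triple satisfies

$$
\pi^{\rm ref}(a)=\pi^\theta(a)\big(1-A(a)/\lambda\big)\quad\text{for all }a.\tag{A.3}
$$

**Step 1: The KL bound.** We use the telescoping argument of the performance difference lemma [Kakade and Langford, 2002]. Put

$$
Y_k=\frac{R-\mathbb E_Q[r\mid X_k]}\lambda,\qquad Y_k'=\frac{R-\mathbb E_Q[r\mid X_k,I_k]}\lambda,\qquad \Delta_k=Y_{k+1}-Y'_k .
$$

Both $Y_k$ and $Y_k'$ lie in $[0,c]$. The selection law is the same under $P$ and $Q$. So $Y_k'-Y_k$ has conditional mean zero under both.

Because the sampler is sequential, $\Delta_k=-A/\lambda$ when a token is drawn, and $\Delta_k=0$ otherwise. By (A.3), $dP/dQ=\prod_k(1+\Delta_k)$. Using $\log(1+\Delta)\le\Delta$,

$$
\mathrm{KL}(P\|Q)\le\mathbb E_P\sum_k\Delta_k=\mathbb E_P[Y_N-Y_0]=\frac{J(\theta)-J(\theta_{\rm ref})}\lambda.\tag{A.4}
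$$

Together with (4.2), this gives $\Omega(c)\ge\frac12e^{-c}$.

**Step 2: A sharper KL bound.** Let $c\ge1$. Put $w(y)=ye^{1-y}$ on $[0,1]$ and $w(y)=1$ for $y\ge1$. This function is concave and at most one. For $y,y'\ge0$ with $1+y'-y\ge0$, we claim

$$
(1+y'-y)\,w(y')\le w(y)+\max\{e^{1-y},1\}\,(y'-y).\tag{A.5}
$$

For $y\ge1$, this follows from $w\le1$. For $y<1$, the right side equals $y'e^{1-y}$, and there are two cases.

- If $y'\le1$, use $1+y'-y\le e^{y'-y}$.
- If $y'>1$, use $1+y'-y\le(2-y)y'\le e^{1-y}y'$.

This proves the claim.

Given the past and $I_k$, the increment $\Delta_k$ has $Q$-mean zero, and the density of $P$ for the token is $1+\Delta_k$. So (A.5) gives $\mathbb E_Pw(Y_{k+1})\le\mathbb E_Pw(Y_k')$. Jensen's inequality gives $\mathbb E_Pw(Y_k')\le\mathbb E_Pw(Y_k)$. Since $y\le c\,w(y)$ on $[0,c]$, (A.4) yields

$$
\mathrm{KL}(P\|Q)\le\max_{0\le y\le c}\big(c\,w(y)-y\big)\le c-1+\frac1{2c}.
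$$

The last inequality is immediate for $y\ge1$. For $y=1-u<1$, use $(1-u)e^u\le1-u^2/2$ and maximize over $u$.

**Step 3: The lower bound on $\Omega$.** Write the overlap as $\omega=P(B^c)+Q(B)$, for a terminal event $B$ attaining $\mathrm{TV}$. Suppose that $\omega\le e^{1-c}\le1/2$. With $H$ the binary entropy, data processing gives

$$
\mathrm{KL}(P\|Q)\ge P(B)\log\frac1{Q(B)}-H(P(B))\ge(1-\omega)\log\frac1\omega-H(\omega).
$$

Step 2 now gives $\log(1/\omega)\le c-1+o(1)$, uniformly as $c\to\infty$. Hence $\Omega(c)\ge(1-o(1))e^{1-c}$.

**Step 4: The upper bound on $\Omega$.** Let $c>1$ and $s=1-\varepsilon\in(0,1)$. Reveal binary tokens from left to right. Let $\theta$ draw independent $\mathrm{Ber}(b)$ tokens, where $b$ solves $d\,b/(1-b)=c/s-1$. Put

$$
v_j=\lambda s\,(d-j)\frac b{1-b},\qquad 0\le j\le d.
$$

Set $r(0^d)=0$. If the first $1$ is at position $j$, set $r=v_{j-1}+\lambda s$. Since $v_0+\lambda s=R$, the reward lies in $[0,R]$.

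The identity $v_{j-1}=b(v_{j-1}+\lambda s)+(1-b)v_j$ shows that $v_j$ is the expected reward after $j$ zeros. Thus $A(1)=\lambda s$ at all-zero prefixes, and $A=0$ at all other prefixes.

Define the reference by (A.3). It is positive, and $\pi^{\rm ref}(1)=\varepsilon b$ at all-zero prefixes. Then $\theta$ is stationary, and its overlap is at most $(1-b)^d+d\varepsilon b$. Letting $d\to\infty$ and then $\varepsilon\to0$ gives $\Omega(c)\le e^{1-c}$. ∎

### A.6 Proof of Theorem 5.5

**Part 1.** Put $\xi_{k,i}=\mathbf 1\{i\in I_k\}\,A_{k,i}(X_{k+1}^i\mid X_k)$. Under $Q$, given the past and $I_k$, the variables $(\xi_{k,i})_i$ are independent with mean zero. The whole family is therefore orthogonal in $L^2(Q)$.

The definition of $A$ gives $\mathbb E_Q[r\,\xi_{k,i}]=\mathbb E_Q\xi_{k,i}^2$. Bessel's inequality then gives
$$\sum_{k,i}\mathbb E_Q\xi_{k,i}^2\le\mathrm{Var}_Q(r)\le R^2/4.$$

By (A.3),
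$$\mathrm{KL}(\pi^{\rm ref}\|\pi^\theta)\le\chi^2(\pi^{\rm ref}\|\pi^\theta)=\lambda^{-2}\sum_a\pi^\theta(a)A(a)^2.$$
Summing over steps and positions gives $\lambda^2\mathcal L_{\rm on}\le\mathrm{Var}_Q(r)$. Now apply Theorem 5.2.

**Part 2.** Let $d=2n$, and reveal consecutive pairs from left to right. Put $R_0=\frac{20}3\lambda(1-\varepsilon)\le R$. The first pair different from $00$ decides the reward:

- the pair $11$ gives $R_0$;
- the pairs $01$ and $10$ give $0$;
- if every pair is $00$, the reward is $3R_0/5$.

Let $\theta$ draw independent $\mathrm{Ber}(3/4)$ tokens. Since $\frac9{16}+\frac1{16}\cdot\frac35=\frac35$, the expected reward at every all-zero prefix is $3R_0/5$. At such a prefix, both positions have

$$
A(1)=\Big(\frac34-\frac35\Big)R_0=\lambda(1-\varepsilon).
$$

At all other prefixes, $A=0$. Define the reference by (A.3), so that $\pi^{\rm ref}(1)=p:=3\varepsilon/4$ at all-zero prefixes. Then $\theta$ is stationary, and
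$$\mathrm{TV}\ge1-16^{-n}-2np.$$
This exceeds $1-\delta$ if we choose $n$ large and then $\varepsilon$ small.

It remains to prove stability. At a state $(k,x)$, the update is the positive visitation probability times the gradient, in that state's log-odds, of

$$
f(\pi_1,\pi_2)=\mathbb E_Q[r\mid X_k=x]-\lambda\sum_{i=1}^2\mathrm{kl}(\pi_i^{\rm ref}\|\pi_i).
$$

Here $\pi_1,\pi_2$ are the probabilities of token $1$ at the two positions. This gradient depends only on the parameters at $(k,x)$ and at later steps.

The gradient vanishes at $\theta$, so derivatives of the visitation probabilities do not contribute to the Jacobian of $G$ there. The Jacobian is therefore block triangular. Each diagonal block is a positive multiple of the Hessian of $f$ in log-odds. At a critical point, that Hessian is congruent to the Hessian in $(\pi_1,\pi_2)$.

At a prefix containing a $1$, the reward term is constant, so the Hessian is negative definite. At an all-zero prefix, the reward term is
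$$R_0\pi_1\pi_2+\tfrac35R_0(1-\pi_1)(1-\pi_2).$$
The off-diagonal entry of the Hessian is $\frac85R_0=\frac{32}3\lambda(1-\varepsilon)$. Each diagonal entry is

$$
-\lambda\Big(\frac p{(3/4)^2}+\frac{1-p}{(1/4)^2}\Big)\le-16\lambda(1-\varepsilon).
$$

This Hessian is also negative definite. All eigenvalues of the Jacobian are thus negative, and $\theta$ is asymptotically stable. ∎
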